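\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\w}{\widehat}
\newcommand{\om}{\omega}
\newcommand{\Ind}{\mathbb{I}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{On a short proof of linear weak predictability\\ under single point spectrum degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of Dokuchaev's theorem on square integrable processes whose Fourier transforms are bounded by a multiple of $\exp(-c/|\om|^q)$, where $q>1$ and $c>0$. The theorem says that anti-causal convolutions of these processes, with strictly proper rational transfer functions having positive poles, can be approximated by causal convolutions in the $L_2$-norm and in the supremum norm. We use explicit rational predictors that do not depend on $q$ or $c$. A telescoping product and Euler's product for $\sinh$ show that the $n$th predictor has error $O(1/n)$. A rescaling covers the case $q=1$ left open by Dokuchaev. We also give a short convergence proof for his exponential predictors, tuned to a given $q>1$. Their convergence is uniform over the unit ball of the class, except in the supremum norm for transfer functions of relative degree one, where we show that uniformity fails.
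\end{abstract}

\section{Introduction}

The paper is concerned with pathwise prediction of a continuous time process $x\in L_2(\R)$ whose Fourier transform has a deep zero at the origin. The task is to estimate a weighted integral of the future of $x$ by applying a time invariant linear filter to its past. The filter has to serve a whole class of processes.

The following results are the closest to our subject.
\begin{itemize}
\item The Szeg\H{o}--Kolmogorov--Krein theorems link weighted approximation by causal transfer functions with divergence of the logarithmic integral of the weight. Bart and Khavin \cite{BK} made these theorems constructive by means of Carleman type formulas. Borichev, Kononova and Sodin \cite{BKS} found rates of approximation on the circle for weights with deep zeros.
\item Dokuchaev \cite{D08} predicted anti-causal convolutions of processes with a spectral gap. His predictors multiply the anti-causal transfer function by a factor that cancels its poles. For processes with a gap, he later obtained predictors that are polynomials in $1/\om$ \cite{D22}.
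\item In \cite{D17}, he replaced the gap by decay at the rate $\exp(-c/|\om|^q)$, $q>1$, at a single point. Theorem 1 there states predictability, and Theorem 2 gives predictors with exponential cancelling factors. The same predictors were applied to unbounded signals in \cite{D24}.
\end{itemize}

The proof in \cite{D17} splits the frequency axis at a point that moves with the parameter of the predictor. It establishes four properties of the cancelling factor, estimates two integrals separately, and passes to the limit by dominated convergence. We know of no later simplification.

The present paper derives Theorem 1 of \cite{D17}, in full, from one elementary inequality. For $a>0$, the rational function
\[
E(z)=\prod_{k=0}^{n-1}\frac{kz+1+a}{kz+1+z}
\]
satisfies
\[
E(a)=1,\qquad |E(i\om)|\le \frac{1+a}{n\,|1+i\om|}\,\exp\frac{2(1+a)}{|\om|}\quad\text{for all }\om\ne0 .
\]
So $1-E$ cancels a pole at $a$, the zero of the spectrum absorbs the exponential, and an integrable function divided by $n$ remains. There is no splitting of the axis and no limit under the integral sign, and no theorem on weighted approximation is used.

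The idea of cancelling the poles by factors $1-E$ is taken from \cite{D08,D17}. It is also the classical way to approximate the Cauchy kernel in Bernstein's approximation problem; see \cite{M} and \cite[Section 2]{L}. Our contribution is the choice of $E$ and the estimates.

The same scheme gives a proof in a few lines for the predictors of Theorem 2 in \cite{D17}. That theorem, if read literally, needs two qualifications. The predictors must be tuned to the exponent $q$, and uniformity in the supremum norm requires a transfer function of relative degree at least two. We show by examples that neither can be dropped. They do not affect Theorem 1 of \cite{D17}, since the rational predictors need neither of them.

Section \ref{secDef} fixes the notation, and Section \ref{secM} states the results. Section \ref{secRob} estimates the effect of noise. The proofs are in Section \ref{secProof}, and Section \ref{secCon} has some closing comments.

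\section{Definitions and background}\label{secDef}

We keep the setting of \cite{D17}. For $x\in L_2(\R)$, we write $X=\F x$ for the Fourier transform, regarded as a function on $i\R$:
\[
X(i\om)=\int_{-\infty}^{\infty}e^{-i\om t}x(t)\,dt .
\]
Norms of such functions are taken with respect to $\om\in\R$. The Hardy spaces on $\CC^+=\{z:\operatorname{Re}z>0\}$ are denoted by $H^2$ and $H^\infty$. The Paley--Wiener theorem \cite[Theorem 19.2]{R} says that each function in $H^2$ is the Laplace transform of some $f\in L_2(\R)$ vanishing for $t<0$, and that its boundary values are $\F f$.

\begin{definition}
The class $\K$ consists of the real kernels $\kappa$ that vanish for $t>0$ and whose transform $K=\F\kappa$ has the form
\begin{equation}\label{K}
K(z)=\frac{d(z)}{\prod_{j=1}^m(z-a_j)},
\end{equation}
where $m\ge1$, the numbers $a_j>0$ need not be distinct, and $d$ is a polynomial with $\deg d<m$. The class $\w\K$ consists of the real kernels $\w\kappa\in L_2(\R)$ that vanish for $t<0$ and whose Laplace transform $\w K$ belongs to $H^2\cap H^\infty$.
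\end{definition}

We call $m-\deg d$ the relative degree of $K$. With $\kappa\in\K$ we associate the finite constants
\[
A=1+\max_j a_j,\qquad B=\sup_{\om\in\R}|(1+i\om)K(i\om)| .
\]
For $x\in L_2(\R)$, $\kappa\in\K$ and $\w\kappa\in\w\K$, the target and its prediction are
\[
y(t)=\int_t^{\infty}\kappa(t-s)x(s)\,ds,\qquad
\w y(t)=\int_{-\infty}^t\w\kappa(t-s)x(s)\,ds .
\]

Let $\Y_2=L_2(\R)$, and let $\Y_\infty$ be the space of bounded continuous functions with the supremum norm. Throughout, $p\in\{2,\infty\}$; we put $\rho=2$ if $p=2$ and $\rho=1$ if $p=\infty$. The Fourier transform of $y-\w y$ is $(K-\w K)X\in L_1\cap L_2$. Hence Plancherel's theorem and the inversion formula give
\begin{equation}\label{PF}
\|y-\w y\|_{\Y_p}\le\|(K-\w K)X\|_{L_\rho}.
\end{equation}

\begin{definition}
Let $\bar\X\subset L_2(\R)$.
\begin{itemize}
\item[(i)] The set $\bar\X$ is linearly $\Y_p$-predictable in the weak sense if each $\kappa\in\K$ admits one sequence of kernels in $\w\K$ along which $\|y-\w y\|_{\Y_p}\to0$ for every $x\in\bar\X$.
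\item[(ii)] This predictability is uniform with respect to a norm $\|\cdot\|$ on $\bar\X$ if, for each $\kappa\in\K$ and $\varepsilon>0$, some $\w\kappa\in\w\K$ gives $\|y-\w y\|_{\Y_p}\le\varepsilon\|x\|$ for all $x\in\bar\X$.
\end{itemize}
\end{definition}

\section{The main result}\label{secM}

Given $q>0$ and $c>0$, let $h(\om)=\exp(c/|\om|^q)$. We denote by $\X(q,c)$ the space of all $x\in L_2(\R)$ with finite norm
\[
\|x\|_{\X(q,c)}=\esssup_{\om\in\R}\,h(\om)|X(i\om)| ,
\]
and we put $\X=\bigcup_{q>1,\,c>0}\X(q,c)$.

\begin{theorem}[{\cite[Theorem 1]{D17}}]\label{Th1}
Let $p\in\{2,\infty\}$.
\begin{itemize}
\item[(i)] Linear $\Y_p$-predictability in the weak sense holds for $\X$.
\item[(ii)] For all $q>1$ and $c>0$, it holds for $\X(q,c)$ uniformly with respect to $\|\cdot\|_{\X(q,c)}$.
\end{itemize}
\end{theorem}

From now on, $\kappa\in\K$ is fixed and written as in (\ref{K}). All the predictors below have the form
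\begin{equation}\label{pred}
\w K(z)=K(z)\prod_{j=1}^m\bigl(1-E_j(z)\bigr),\qquad \w\kappa=\F^{-1}\bigl(\w K|_{i\R}\bigr).
\end{equation}
Theorem \ref{Th1} is a consequence of the following quantitative statement.

\begin{theorem}\label{ThR}
For an integer $n\ge1$, let $\w\kappa$ be given by (\ref{pred}) with
\begin{equation}\label{rat}
E_j(z)=\prod_{k=0}^{n-1}\frac{kz+1+a_j}{kz+1+z}.
\end{equation}
Then $\w\kappa\in\w\K$. For all $q>1$ and $c>0$, there is a constant $C=C(\kappa,q,c)$ such that
\[
\|y-\w y\|_{\Y_p}\le\frac{C}{n}\,\|x\|_{\X(q,c)},\qquad x\in\X(q,c),\quad p\in\{2,\infty\},\quad n\ge1 .
\]
\end{theorem}

The next theorem treats the predictors of \cite[Theorem 2]{D17}.

\begin{theorem}\label{ThE}
Let $q>1$ and $r>2/(q-1)$. For $\gamma>0$, let $\w\kappa$ be given by (\ref{pred}) with
\begin{equation}\label{expo}
E_j(z)=\exp\Bigl(-\gamma\,\frac{z-a_j}{z+\gamma^{-r}}\Bigr).
\end{equation}
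Then $\w\kappa\in\w\K$, and the following holds for every $c>0$.
\begin{itemize}
\item[(i)] For each $x\in\X(q,c)$ and $p\in\{2,\infty\}$, we have $\|y-\w y\|_{\Y_p}=O(e^{-\gamma/2})$ as $\gamma\to\infty$.
\item[(ii)] Suppose that $p=2$, or that $p=\infty$ and $\deg d\le m-2$. Then $K\in L_\rho$ and, for all sufficiently large $\gamma$,
\[
\|y-\w y\|_{\Y_p}\le 2^me^{-\gamma/2}\|K\|_{L_\rho}\|x\|_{\X(q,c)}\quad\text{for all }x\in\X(q,c).
\]
\end{itemize}
\end{theorem}

The wording of \cite[Theorem 2]{D17} also includes uniformity for $p=\infty$ and $\deg d=m-1$. It can further be read as saying that one value of $r$ serves all of $\X$. Both assertions are false.

\begin{proposition}\label{PrNo}
Let $r>0$, and consider the predictors (\ref{pred}), (\ref{expo}).
\begin{itemize}
\item[(i)] If $\deg d=m-1$, then, for all $\gamma>0$, $q>1$ and $c>0$, the error $\|y-\w y\|_{\Y_\infty}$ is unbounded on the unit ball of $\X(q,c)$.
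\item[(ii)] If $m=1$ and $K(z)=1/(z-1)$, then there is $x\in\X$ such that $\|y-\w y\|_{\Y_2}\to\infty$ as $\gamma\to\infty$.
\end{itemize}
\end{proposition}

The last section of \cite{D17} asks whether $\X(1,c)$ is linearly predictable for some $c>0$. A rescaling of (\ref{rat}) shows that this is so for every $c>0$.

\begin{proposition}\label{PrOne}
For $n\ge2$, let $\lambda=\lambda_n=\bigl(\sum_{k=1}^{n-1}1/k\bigr)^{1/2}$, and let $\w\kappa$ be given by (\ref{pred}) with
\[
E_j(z)=\prod_{k=0}^{n-1}\frac{\lambda kz+1+a_j}{\lambda kz+1+z}.
\]
Then $\w\kappa\in\w\K$. If $c>0$ and $\lambda_n\ge 2mA/c$, then
\[
\|y-\w y\|_{\Y_p}\le\frac{\pi(2A)^mB}{\lambda_n}\,\|x\|_{\X(1,c)},\qquad x\in\X(1,c),\quad p\in\{2,\infty\}.
\]
\end{proposition}

\section{On robustness of the rational predictors}\label{secRob}

Suppose that the predictor of Theorem \ref{ThR} is applied to $x=x_0+\eta$. Here $x_0\in\X(q,c)$ with $q>1$ and $c>0$, and $\eta\in L_2(\R)$ is a noise of finite intensity $\nu=\|\F\eta\|_{L_\rho}$.

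On $i\R$, every factor in (\ref{rat}) has modulus at most $A$. Hence $|E_j|\le A^n$ there, and expanding the product in (\ref{pred}) gives $|K-\w K|\le B(1+A^n)^m$. Applying Theorem \ref{ThR} to $x_0$ and (\ref{PF}) to $\eta$, we obtain
\[
\|y-\w y\|_{\Y_p}\le\frac Cn\,\|x_0\|_{\X(q,c)}+2^mBA^{mn}\nu .
\]
This is an explicit form, for our predictors, of the trade-off between accuracy and sensitivity to noise described in \cite[Section 4]{D17}. For small $\nu>0$, one can take the largest $n$ with $A^{mn}\le\nu^{-1/2}$. For fixed $x_0$, the total error is then $O(1/\log(1/\nu))$ as $\nu\to0$.

\section{Proofs}\label{secProof}

We begin with two simple properties of formula (\ref{pred}).

\begin{lemma}\label{lem}
Let each $E_j$ be holomorphic near the closed half-plane $\operatorname{Re}z\ge0$, bounded on this half-plane, and real on $(0,\infty)$, and let $E_j(a_j)=1$. Then $\w\kappa\in\w\K$. If, at some point $i\om$, we have $|E_j|\le\theta g$ for all $j$, where $0\le\theta\le1\le g$, then at this point
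\begin{equation}\label{err}
|K-\w K|\le2^m\theta g^m|K| .
\end{equation}
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem}.}
Each quotient $(1-E_j(z))/(z-a_j)$ is holomorphic and $O(1/(1+|z|))$ on the closed half-plane. Since $\deg d<m$, the same is true of $\w K$. Thus $\w K\in H^2\cap H^\infty$, and $\w\kappa$ vanishes for $t<0$ by the Paley--Wiener theorem. It is real because $\w K(\bar z)=\overline{\w K(z)}$. Finally, $1-\prod_j(1-E_j)$ is a signed sum of $2^m-1$ nonempty products of the $E_j$, each of modulus at most $\theta g^m$. $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{ThR}.}
Each factor in (\ref{rat}) has real coefficients, has its only pole at $-1/(k+1)$, is bounded at infinity, and equals $1$ at $z=a_j$. So Lemma \ref{lem} applies, and $\w\kappa\in\w\K$.

Let $z=i\om\ne0$. The factor with $k=0$ has modulus at most $A/|1+i\om|$. For $k\ge1$,
\begin{equation}\label{factor}
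\left|\frac{ik\om+1+a_j}{i(k+1)\om+1}\right|
\le\frac{\sqrt{k^2\om^2+A^2}}{(k+1)|\om|}
=\frac{k}{k+1}\Bigl(1+\frac{A^2}{k^2\om^2}\Bigr)^{1/2}.
\end{equation}
We multiply these bounds, using
\begin{equation}\label{euler}
\prod_{k=1}^{n-1}\frac{k}{k+1}=\frac1n,\qquad
\prod_{k=1}^{\infty}\Bigl(1+\frac{u^2}{k^2}\Bigr)=\frac{\sinh\pi u}{\pi u}\le e^{4u}\quad(u>0).
\end{equation}
The result is
\[
|E_j(i\om)|\le\frac{1}{n|1+i\om|}\cdot Ae^{2A/|\om|}.
\]
Take these two factors as $\theta$ and $g$ in (\ref{err}). Since $|K(i\om)|\le B/|1+i\om|$, we get, for almost all $\om$,
\begin{equation}\label{final}
|(K-\w K)X|(i\om)\le\frac{(2A)^mB}{n(1+\om^2)}\,
\exp\Bigl(\frac{2mA}{|\om|}-\frac{c}{|\om|^q}\Bigr)\,\|x\|_{\X(q,c)} .
\end{equation}
The exponential is bounded because $q>1$, and $(1+\om^2)^{-1}$ has norm at most $\pi$ in both $L_1$ and $L_2$. Now (\ref{PF}) gives the required estimate. $\Box$

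\medskip
\noindent{\it Proof of Theorem \ref{Th1}.}
For (ii), take $n\ge C/\varepsilon$ in Theorem \ref{ThR}. The kernels in that theorem do not depend on $q$ or $c$, so the same sequence serves every $x\in\X$. This gives (i). $\Box$

\medskip
\noindent{\it Proof of Theorem \ref{ThE}.}
Put $\alpha=\gamma^{-r}$. The exponent in (\ref{expo}) has its only pole at $-\alpha$, is bounded for $\operatorname{Re}z\ge0$, is real on $(0,\infty)$, and vanishes at $a_j$. So Lemma \ref{lem} applies, and $\w\kappa\in\w\K$. Taking the real part of the exponent gives
\begin{equation}\label{logE}
\log|E_j(i\om)|=-\gamma+\gamma\,\frac{\alpha(a_j+\alpha)}{\om^2+\alpha^2}.
\end{equation}
Let $\gamma\ge1$, so that $a_j+\alpha\le A$. Put $u=2A\alpha/(\om^2+\alpha^2)$ and $s=(q+1)/2$. Since $u\le1+u^s$ and $(\om^2+\alpha^2)^s\ge\alpha|\om|^q$, we have, for all $\om\neq0$,
\[
\log|E_j(i\om)|\le-\gamma+\frac{\gamma u}{2}\le-\frac\gamma2+\gamma u^s
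\le-\frac\gamma2+\frac{(2A)^s\,\gamma^{1-r(q-1)/2}}{|\om|^q}.
\]
As $r>2/(q-1)$, the last numerator is at most $c/m$ for large $\gamma$. Then (\ref{err}) holds with $\theta=e^{-\gamma/2}$ and $g=h^{1/m}$, and (\ref{PF}) gives
\[
\|y-\w y\|_{\Y_p}\le2^me^{-\gamma/2}\,\|KhX\|_{L_\rho}.
\]
The function $hX$ is essentially bounded by $\|x\|_{\X(q,c)}$. This proves (ii), because $K\in L_2$ always, and $K\in L_1$ if $\deg d\le m-2$. Moreover, $hX\in L_2$, since $h\le e^c$ for $|\om|\ge1$. Hence $KhX\in L_1\cap L_2$ in all cases, which proves (i). $\Box$

\medskip
The three theorems are now proved. It remains to verify the two supplementary propositions.

\medskip
\noindent{\it Proof of Proposition \ref{PrNo}.}
(i) Let $Q=K-\w K$. As $|\om|\to\infty$, we have $E_j(i\om)\to e^{-\gamma}$ and $h(\om)\to1$. Since $\deg d=m-1$ and $(1-e^{-\gamma})^m\ne1$, the function $|\om Q(i\om)|$ has a positive limit. Hence $|Q|/h\notin L_1$.

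For $T>0$, let $X=\overline{Q}/(|Q|h)$ where $0<|\om|\le T$ and $Q\neq0$, and let $X=0$ elsewhere. This defines a real process $x$ in the unit ball of $\X(q,c)$, and
\[
y(0)-\w y(0)=\frac1{2\pi}\int_{-T}^T\frac{|Q(i\om)|}{h(\om)}\,d\om\to\infty\quad\text{as }T\to\infty .
\]

(ii) Choose $q\in(1,1+1/r)$, and let $X(i\om)=\exp(-|\om|^{-q})$ for $0<|\om|\le1$ and $X=0$ elsewhere. Then $x$ is real and belongs to $\X(q,1)$. Let $\alpha=\gamma^{-r}\le1/2$. For $\om\in[\alpha,2\alpha]$, we have $|K|\ge1/2$ and $\log|X|\ge-\gamma^{rq}$, while (\ref{logE}) gives $\log|E_1|\ge-\gamma+\gamma^{1+r}/5$. Since $K-\w K=KE_1$, Plancherel's theorem yields
\[
\sqrt{2\pi}\,\|y-\w y\|_{\Y_2}\ge\tfrac12\,\gamma^{-r/2}\exp\Bigl(\frac{\gamma^{1+r}}5-\gamma-\gamma^{rq}\Bigr).
\]
The right side tends to infinity because $1+r>\max(1,rq)$. $\Box$

\medskip
\noindent{\it Proof of Proposition \ref{PrOne}.}
Lemma \ref{lem} applies as in the proof of Theorem \ref{ThR}, and (\ref{factor}) holds with $\lambda k$ in place of $k$. Instead of the telescoping product, we use
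\[
\prod_{k=1}^{n-1}\frac{\lambda k+1}{\lambda k}\ge\sum_{k=1}^{n-1}\frac1{\lambda k}=\lambda\ge1 .
\]
Together with Euler's product in (\ref{euler}), this gives
\[
|E_j(i\om)|\le\frac1{\lambda|1+i\om|}\cdot Ae^{2A/(\lambda|\om|)} .
\]
Therefore (\ref{final}) holds for $q=1$, with $\lambda$ in place of $n$ and with the exponent $(2mA/\lambda-c)/|\om|$. This exponent is nonpositive by assumption, and (\ref{PF}) gives the result. $\Box$

\section{Discussion and future research}\label{secCon}

For both families of predictors, the proof reduces to one bound for $|E_j(i\om)|$ that is valid at all nonzero frequencies.
\begin{enumerate}
\item The functions (\ref{rat}) vanish at infinity, whereas the functions (\ref{expo}) tend to $e^{-\gamma}$. This is why only the rational predictors are uniform in the supremum norm for every $\kappa\in\K$. In the argument of \cite{D17}, the difficulty lies in the estimate of the integral $I_2$: the quantity denoted there by $\psi(\gamma)$ is infinite when $\rho=1$ and $\deg d=m-1$.
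\item Since $\lambda_n\to\infty$, Proposition \ref{PrOne} gives uniform predictability of each $\X(1,c)$, with one sequence of kernels for all $c>0$. The existence of predictors for $q=1$ agrees with the Szeg\H{o}--Kolmogorov--Krein theory, because $\int_\R(1+\om^2)^{-1}\log h(\om)\,d\om$ diverges exactly when $q\ge1$. In our proof, the harmonic series takes the place of this integral.
\item We chose (\ref{rat}) for the brevity of the proof and do not claim that the rates above are optimal. It would be of interest to find the best rate for rational predictors of a given degree, in analogy with the results of \cite{BKS} on the circle.
\end{enumerate}

\end{document}
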